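# The average number of tests in searching for many edges in a hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a known hypergraph with $m$ edges, each of size at most a constant $r$ and none containing another. We study the number of adaptive edge tests needed to identify $d$ defective edges chosen uniformly at random, with $d$ unknown. For every such $E$ and every $d\ge1$, we determine the optimal average up to a factor polylogarithmic in $d$, in terms of a covering number of $E$. One deterministic algorithm is optimal up to this factor. It uses on average at most $\log_2\binom md+O(d^{\gamma_r})$ tests, where $\gamma_r=\max_{1\le j<r} rj/(j^2+r-1)$. This exponent is $1$ for $r\le3$ and is best possible for $r\ge4$. It grows like $\sqrt r/2$, whereas the worst-case exponent is $r/2$. For $r\ge4$ and $d=\lceil m^\theta\rceil$ there is a sharp threshold at $\theta_r=r/\lfloor (r+1)^2/4\rfloor$. If $0<\theta<\theta_r$, the information-theoretic bound is asymptotically attained on every such hypergraph. If $\theta_r<\theta<1$, some hypergraphs need polynomially more tests.

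*Keywords:* Competitive algorithm; Hypergraph; Edge test; Group testing; Average-case complexity

## 1. Introduction

A hypergraph $E$ is a family of $m$ nonempty sets, called *edges*, whose union $V$ is its vertex set. Its *rank* is the largest size of an edge. Throughout the paper, $E$ has rank at most a fixed $r\ge2$, and no edge contains another. The edges may have different sizes. Logarithms are to base 2, and constants depend only on $r$ unless stated otherwise.

An unknown set $D\subseteq E$ of $d$ edges is *defective*. An *edge test* on $S\subseteq V$ is *positive* if $S$ contains a defective edge, and *negative* otherwise. The task is to identify $D$ by tests chosen one after another. Our assumption on containment is exactly what makes all subsets $D$ distinguishable. As in [7], an algorithm is *competitive* if it identifies every $D$ without being told $d$. We count tests only and do not restrict the computation between them. Even with $d$ known, $\log\binom md$ tests are necessary, both in the worst case and on average over the $d$-subsets of $E$.

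Aigner [2] posed the problem for one defective edge in a graph. Damaschke [8] solved it with $\lceil\log m\rceil+1$ tests, and Triesch [16] obtained $\lceil\log m\rceil+r-1$ for rank $r$. For $d$ defective edges in a graph, with $d$ known, Johann [10] proved the bound $d(\lceil\log(m/d)\rceil+7)$. Chen and Hwang [7] took up the general problem and gave a competitive algorithm with

$$d\lceil\log m\rceil+O(d^r)$$

tests.

A large additive term cannot be avoided in the worst case. Angluin and Chen [4,5] showed that order $d^{r/2}$ tests can be necessary, and they matched this exponent by a randomized algorithm, up to factors polylogarithmic in $|V|$. Abasi, Bshouty and Mazzawi [1] gave a deterministic algorithm with $O(d\log|V|+d^{r/2+3/2})$ tests. The hard instance is very special, however: all its small edges are defective, and only one of its large edges is. It leaves open how many tests a typical defective set requires.

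Random defective sets have been studied when $E$ is a complete graph, by Li, Fresacher and Scarlett [11], and when $E$ is a complete uniform hypergraph, by Austhof, Reyzin and Tani [6] and by Pham and Ta [14]. In the sparse regimes considered there, $O(d\log|V|)$ tests suffice even without adaptivity. We show that general hypergraphs behave very differently.

Let $\overline M(E,d)$ be the least average number of tests of a competitive algorithm when $D$ is a uniformly random $d$-subset of $E$. Let $T(E,d)$ be this average for the algorithm of Section 3. Call a vertex set $S$ *$t$-sparse* in a hypergraph $F$ if every $S'\subseteq S$ contains at most $t|S'|$ edges of $F$. Let $\kappa(E,d)$ be the least number of vertex sets, each $\lceil m/d\rceil$-sparse in $E$, such that every edge lies in one of them. We prove that for every $E$ and $d\geq 1$, both $\overline M(E,d)$ and $T(E,d)$ equal

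$$\log\binom md+d+\kappa(E,d)$$

up to a factor polylogarithmic in $d$ (Theorem 2).

We then find the hardest hypergraphs. Put $p=d/m$ and

$$\Lambda_j=mp^{1/j},\qquad \Psi_j=\big(m^{1/(j+1)}p^{1/j}\big)^r,\qquad \Phi(m,d)=\max_{2\le j\le r-2}\min\{\Lambda_j,\Psi_j\},$$

with $\Phi=0$ for $r\le3$. For $1\le d\le m/2$, the maximum of $\overline M(E,d)$ over all $E$ with $m$ edges is $\log\binom md+\Phi(m,d)$, up to a factor polylogarithmic in $m$ (Theorems 3 and 4). With an additive term in $d$ alone, the bound is

$$T(E,d)\le\log\binom md+O(d^{\gamma_r}),\qquad \gamma_r=\max_{1\le j\le r-1}\frac{rj}{j^2+r-1}.$$

For $r\ge4$ the exponent cannot be lowered, even if $d$ is known.

In ordinary adaptive group testing with $d=\lceil m^\theta\rceil$, the information-theoretic bound is asymptotically attained for every $0<\theta<1$ (see [3]). For edge tests on arbitrary hypergraphs, this remains true on average below a threshold $\theta_r$ and fails above it (Corollary 2). Here $\theta_r=1$ for $r\le3$, and $\theta_r=r/\lfloor(r+1)^2/4\rfloor$ for $r\ge4$.

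| $r$ | 3 | 4 | 5 | 6 | 10 | large |
|---|---|---|---|---|---|---|
| worst-case exponent | 3/2 | 2 | 5/2 | 3 | 5 | $r/2$ |
| average-case exponent $\gamma_r$ | 1 | 8/7 | 5/4 | 4/3 | 5/3 | $\sim\sqrt r/2$ |
| threshold $\theta_r$ | 1 | 2/3 | 5/9 | 1/2 | 1/3 | $\sim4/r$ |

Our algorithm also has the optimal exponent $r/2$ in the worst case (Theorem 1). Its gain on average depends on adaptivity: for $r\ge3$, tests fixed in advance can require nearly $d^{r/2}$ tests even when $D$ is random (Theorem 5).

The model comes from the search for sets of molecules that jointly cause a reaction [7,15], where $E$ is the list of candidate sets. If no candidate is more suspect than another, the average studied here is the expected cost of the experiment.

## 2. The general approach

As in [7,10], we find defective edges one at a time, inside vertex sets that contain no edge found earlier. Three questions arise.

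(i) How can all the edges be extracted for about $\log\binom md$ tests when $d$ is unknown?

(ii) How can a set include many undecided edges and avoid the edges already found?

(iii) How many edges can obstruct the inclusion of a given edge?

Call a vertex set *$F$-free* if it contains no edge of $F$. We will use three standard estimates. Let $F\subseteq E$ be fixed and let $D$ be a uniformly random $d$-subset of $E$. For integers $z\ge1$ and reals $u\ge0$,

$$\Pr(|D\cap F|\ge z)\le\binom{|F|}{z}p^z\le(3p|F|/z)^z,\tag{1}$$

$$\Pr(|D\cap F|\ge6p|F|+u)\le2^{-u},\tag{2}$$

$$\Pr(D\cap F=\emptyset)\le\exp(-p|F|).\tag{3}$$

Here (1) is a union bound, (2) follows from (1), and the probability in (3) is at most $(1-|F|/m)^d$.

**(i)** A *search* of a vertex set $S$ either returns a defective edge contained in $S$ or reports that there is none. We call the search positive or negative accordingly.

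Our search is a weighted form of the procedure of Triesch and Johann described in [7]. The weights are put on whole defective sets, as in group testing with a general prior [13]. We use a theorem of Gilbert and Moore [9]: for positive numbers $q_1,q_2,\dots,q_s$ with sum 1, there is a binary tree with $s$ leaves whose $i$th leaf from the left has depth at most $\log(1/q_i)+2$.

**Lemma 1.** *Without knowing $d=|D|$, one can carry out any adaptively chosen sequence of $N^+$ positive and $N$ negative searches with at most $\log\binom md+d+1+2rN^++2N$ tests.*

**Proof.** Give each $D'\subseteq E$ the weight $\mu(D')=2^{-|D'|-1}/\binom m{|D'|}$. The total weight is less than 1.

A *chain question* specifies sets $S_0\subseteq\dots\subseteq S_s$ and asks for the least $i$ such that $S_i$ is positive. The answer is $s+1$ if there is no such $i$. Among the sets $D'$ consistent with all earlier answers, let $q_i$ be the proportion of the weight that gives answer $i$. Take the Gilbert–Moore tree on the answers with $q_i>0$. A branching asks whether the answer is at most some $j$, and the test on $S_j$ decides this. So answer $i$ costs at most $\log(1/q_i)+2$ tests.

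Over successive questions the proportions telescope, and their product is at least $\mu(D)$. Hence $h$ chain questions cost at most $\log(1/\mu(D))+2h$ tests in all.

To search $S$, start with $X=\emptyset$ and $U=S$. Write $U=\{u_1,\dots,u_s\}$ and ask the chain question with $S_i=X\cup\{u_1,\dots,u_i\}$.

- If the answer is $s+1$, report a negative search.
- If the answer is $0$, return $X$.
- For any other answer $i$, add $u_i$ to $X$ and replace $U$ by $\{u_1,\dots,u_{i-1}\}$. Return $X$ if $|X|=r$, and repeat otherwise.

After each update, $X\cup U$ contains a defective edge, and every such edge contains $X$. So the answer $s+1$ can occur only at the first question, and a returned set is a defective edge. A negative search uses one question, and a positive search uses at most $r$. □

**(ii)** Sparse sets can be cleaned by the usual method of random sampling and deletion.

**Lemma 2.** *Let $F\subseteq E$, and let $S$ be $t$-sparse in $F$, where $t\ge1$. There is a constant $c>0$ for which the following hold.*

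*(a) Each edge of $F$ inside $S$ can be assigned one of its vertices as its head, so that no vertex is the head of more than $rt$ edges.*

*(b) Some random $F$-free subset of $S$ contains each $F$-free edge $b\subseteq S$ of $E$ with probability at least $ct^{-r}$.*

*(c) For each integer $1\le K\le t$, some random subset of $S$ that is $K$-sparse in $F$ contains each edge $b\subseteq S$ of $E$ with probability at least $c(K/t)^r$.*

**Proof.** Every nonempty $S'\subseteq S$ has a vertex lying in at most $rt$ of the edges of $F$ inside $S'$. Make it the head of these edges, delete it, and repeat. This proves (a).

For (b) take $K=1$. In both (b) and (c), keep each vertex of $S$ independently with probability $q=K/(2r^2t)$. Say that an edge is kept if all its vertices are. An edge $b\subseteq S$ is kept with probability at least $q^r$; condition on this event.

At most $r^2t$ edges $f\ne b$ of $F$ have their head in $b$, and each has a vertex outside $b$. The expected number of them that are kept is at most $K/2$. So with probability at least $1/2$, at most $K-1$ of them are kept.

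For (b), delete the heads of all kept edges of $F$. For (c), delete every vertex that is the head of more than $K$ kept edges of $F$. The remaining set is $F$-free or $K$-sparse, respectively, and contains $b$ with probability at least $q^r/2$. □

**(iii)** Given $F\subseteq E$, list $V$ as $v_1,v_2,\dots$ in order of nonincreasing degree in $F$. Then $v_n$ has degree at most $r|F|/n$. The *last vertex* of an edge is its vertex of largest index. For $b\in E$ and $1\le i\le r-1$, put

$$F_i(b)=\{f\in F:\ \text{the last vertex of } f \text{ lies in } b,\ \ |f\setminus b|=i\}.$$

Suppose that the vertices are coloured independently and uniformly with $Q$ colours. The *palette* of an edge is the set of colours on it. There are at most $Q^r$ possible palettes. An edge $f\in F_i(b)$ *blocks* $b$ if its palette is contained in that of $b$.

**Lemma 3.** *We have $|F_i(b)|\le r2^r|F|^{i/(i+1)}$. Each member of $F_i(b)$ blocks $b$ with probability at most $(r/Q)^i$.*

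**Proof.** Fix $v_n\in b$ and count the members $f$ with last vertex $v_n$. If $n\ge|F|^{1/(i+1)}$, the degree bound gives at most $r|F|^{i/(i+1)}$. Otherwise, $f$ is determined by $f\cap b$ and by $i$ of the first $n$ vertices, which gives at most $2^rn^i\le2^r|F|^{i/(i+1)}$. Now sum over the vertices of $b$.

For $f$ to block $b$, each of the $i$ vertices of $f\setminus b$ must receive one of the at most $r$ colours of $b$. □

## 3. An algorithm for hypergraphs

Let $I$ be the set of defective edges found so far, and let $R\subseteq E\setminus I$ be the set of undecided edges. Since no edge contains another, every edge of $R$ is $I$-free.

Let $W=\{w_1,w_2,\dots\}$ consist of the vertices of the edges in $I$, numbered in order of discovery. The *traces* are the distinct sets $b\cap W$ with $b\in R$. A trace $X$ has weight

$$\prod_{w_i\in X}\frac1{(i+1)^2}\prod_{w_i\in W\setminus X}\Big(1-\frac1{(i+1)^2}\Big).$$

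**Algorithm GS** (greedy search)

*Input:* $E$. Set $I=\emptyset$, $R=E$ and $N=0$.

*Step 1:* If $R=\emptyset$, output $I$ and stop.

*Step 2:* Among the inclusion-maximal $I$-free subsets of $V$, choose $S$ as follows, breaking ties in a fixed way.

- *Rule 1* ($N$ even): maximize the number of edges of $R$ contained in $S$.
- *Rule 2* ($N$ odd): maximize the total weight of the traces contained in $S$.

*Step 3:* Search $S$ as in Lemma 1. If an edge is returned, move it from $R$ to $I$. Otherwise delete from $R$ all edges contained in $S$ and increase $N$ by one. Go to Step 1.

A maximal $I$-free set contains $V\setminus W$. So it contains an edge of $R$ exactly when it contains the trace of that edge. Under either rule, then, $S$ contains an edge of $R$, and each search removes at least one edge from $R$. A defective edge leaves $R$ only by entering $I$, so the output is $D$.

From now on, $N$ denotes the final number of negative searches. We have $N\le m$, and by Lemma 1 the number of tests is at most

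$$\log\binom md+(2r+1)d+2N+1.\tag{4}$$

If $N_1$ and $N_2$ count the negative searches under the two rules, then $N\le2N_1$ and $N\le2N_2+1$. It therefore suffices to bound either one.

The negatively searched sets form an independent covering family in the sense of [4]. The next lemma adapts the greedy covering argument of Lovász [12]. Working with traces makes the loss $\log d$ rather than $\log m$. We assume $d\ge1$ and write $\ell=\log(2d)$.

**Lemma 4.** *Let $\chi\ge1$. Suppose that for every $I\subseteq D$, some random $I$-free set contains each $I$-free edge with probability at least $1/\chi$. Then $N=O(\chi\ell)$.*

**Proof.** Let $Z$ be the total weight of the traces. Initially $Z=1$. When a vertex $w$ joins $W$, a trace $X$ is replaced by one or both of $X$ and $X\cup\{w\}$, whose new weights add up to the old weight of $X$. Deleting edges from $R$ can only remove traces. So $Z$ never increases.

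Since $|W|\le rd$ and $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we have $Z\ge\frac12(rd+1)^{-2r}$ while $R\ne\emptyset$.

By hypothesis, some $I$-free set contains traces of total weight at least $Z/\chi$. Hence a negative search under Rule 2 multiplies $Z$ by at most $1-1/\chi$. This gives $N_2\le1+\chi\ln\big(2(rd+1)^{2r}\big)$. □

**Theorem 1.** *For every defective set with $d\ge1$ edges, GS uses at most $\log\binom md+O(d^{r/2}\ell)$ tests.*

**Proof.** Fix $I\subseteq D$. Apply Lemma 3 with $F=I$ and $Q=\lceil C\sqrt d\,\rceil$. For a large constant $C$, an edge is blocked with probability at most

$$\sum_{i=1}^{r-1}r2^rd^{i/2}(r/Q)^i\le\frac12.$$

Choose one of the possible palettes uniformly at random. Let $S$ be the union of the unblocked $I$-free edges with this palette. An edge of $I$ inside $S$ would have its last vertex in one of these edges and would block it. So $S$ is $I$-free. It contains each $I$-free edge with probability at least $1/(2Q^r)$. Now apply Lemma 4 and (4). □

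In the rest of the paper, $D$ is a uniformly random $d$-subset of $E$. We first dispose of very small $d$.

**Lemma 5.** *If $m\ge d^{2r}$, then $\mathbb EN=O(\ell)$ and $\kappa(E,d)=O(1)$.*

**Proof.** Order the vertices by their degrees in $E$. The vertex $v_n$ is last in at most $\min\{n^{r-1},rm/n\}\le rm^{1-1/r}$ edges. So $V$ is $rm^{1-1/r}$-sparse in $E$. Since $m/d\ge m^{1-1/(2r)}$, we get $\kappa(E,d)=1$ for $m\ge r^{2r}$. For smaller $m$, use the general bound $\kappa(E,d)\le m$, which holds because each edge is 1-sparse in $E$.

By (1), a given vertex is last in $4r$ or more defective edges with probability at most $(m^{-1/(2r)})^{4r}=m^{-2}$. As $|V|\le rm$, the set $V$ is $4r$-sparse in $D$ with probability at least $1-r/m$. In that case Lemmas 2(b) and 4 give $N=O(\ell)$. Since $N\le m$, the other case contributes at most $r$ to $\mathbb EN$. □

**Theorem 2.** *There are constants $c,C>0$ such that for every $E$ and $1\le d\le m$, with $\kappa=\kappa(E,d)$,*

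$$\max\Big\{\log\binom md,\ d,\ \frac{c\kappa}{\ell^{r+1}}\Big\}\le\overline M(E,d)\le T(E,d)\le\log\binom md+C\big(d+\kappa\ell^{r+1}\big).$$

**Proof.** The first lower bound is the information-theoretic one.

Consider a competitive algorithm running on $D$. Every $f\in D$ must be the only defective edge in some test, since otherwise $D\setminus\{f\}$ gives the same outcomes. So there are at least $d$ positive tests. Every $b\in E\setminus D$ must lie in a negative test, since otherwise $D\cup\{b\}$ gives the same outcomes.

By Lemma 5 and (4), we may now assume $m<d^{2r}$, so that $\log m=O(\ell)$. Put $K=\lceil m/d\rceil$. Then $1\le pK\le2$.

For the remaining lower bound, let $t=K\ln(3rm)$. By (3), the probability that some $D$-free set $S'$ contains more than $t|S'|$ edges of $E$ is at most

$$\sum_{s\ge1}(rm)^s\exp(-pts)\le\sum_{s\ge1}3^{-s}=\frac12.$$

So for at least half of the sets $D$, every $D$-free set is $t$-sparse in $E$.

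Suppose that the algorithm uses $L$ tests on such a set $D$. Its negative tests and the $d$ defective edges together form at most $L$ sets, each $t$-sparse in $E$, and every edge lies in one of them. Apply Lemma 2(c) independently $O((t/K)^r\log m)$ times to each of these sets, so that each edge is missed with probability less than $1/m$. With positive probability, all edges are covered by the resulting $K$-sparse sets. Hence $\kappa=O(L\ell^{r+1})$, and averaging over $D$ gives the lower bound.

For the upper bound, fix $K$-sparse sets $S_1,\dots,S_\kappa$ covering the edges. Assign heads in each of them by Lemma 2(a) with $F=E$. There are at most $rm^2$ pairs of a set and a vertex. By (2), with probability at least $1-r/m$, no vertex is the head of more than $t'=12r+3\log m$ defective edges in any one set.

In that case each $S_i$ is $t'$-sparse in every $I\subseteq D$. Choosing $i$ uniformly and applying Lemma 2(b) verifies the hypothesis of Lemma 4 with $\chi=O(\kappa\ell^r)$. The other case contributes at most $r$ to $\mathbb EN$. Thus $\mathbb EN=O(\kappa\ell^{r+1})$, and (4) completes the proof. □

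## 4. An upper bound for rank $r$

For $1\le j\le r-1$, put $\lambda_j=r/(j^2+r-1)$, so that $1/r<\lambda_j\le1$. Comparing the exponents of $m$ and of $p$ gives

$$\Lambda_j^{\lambda_j}\Psi_j^{1-\lambda_j}=d^{\,rj/(j^2+r-1)}.\tag{5}$$

The exponent on the right equals 1 for $j=1$ and for $j=r-1$.

An edge $b$ can be protected in two ways from the defective edges with $i$ vertices outside it. We can put $b$ in a group of about $p^{-1/i}$ edges, which takes about $\Lambda_i$ groups. Or we can group the edges by palette, which takes about $\Psi_i$ palettes. The proof below uses the first method for small $i$ and the second for large $i$. The difficulty is that $R$ depends on $D$, so the estimates must hold for all sufficiently large sets $R$ at once.

**Theorem 3.** *For every $E$ and $1\le d\le m$, algorithm GS satisfies*

$$\mathbb EN=O\big(\min\{d^{\gamma_r},\ d+\Phi(m,d)\,\ell^{r+1}\}\big).$$

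*The same bound holds for $T(E,d)-\log\binom md$. In particular, $T(E,d)\le\log\binom md+O(d)$ if $r\le3$.*

**Proof.** By (4), it suffices to bound $\mathbb EN$. By Lemma 5 we may assume $m<d^{2r}$. Then $m\ge2$, $\log m=O(\ell)$, and every fixed power of $\log m$ is $O(d)$.

For an integer $0\le a\le\log m$, say that a search has *level* $a$ if $2^{-a-1}m<|R|\le2^{-a}m$ when it starts. Put

$$\tau_a=\max\Big\{2^{-a}d,\ \max_{2\le i\le r-1}\min\{2^{-a}\Lambda_i,\Psi_i\}\Big\},$$

omitting the inner maximum if $r=2$. We claim that the expected number of negative searches of level $a$ under Rule 1 is

$$O\big((a+1)^r(\tau_a+\log^rm)\big).\tag{6}$$

The theorem follows from this claim. By (5),

$$\min\{2^{-a}\Lambda_i,\Psi_i\}\le2^{-a/r}d^{\,ri/(i^2+r-1)}.$$

Hence $\tau_a\le2^{-a/r}d^{\gamma_r}$. Using the same inequality only for $i=r-1$, we also get $\tau_a\le2^{-a/r}d+\Phi(m,d)$. Summing (6) over $a$ gives both bounds on $\mathbb EN\le2\,\mathbb EN_1$.

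To prove (6), fix $a$ and write $\tau=\tau_a$. Let $j\le r-1$ be the largest index with $2^{-a}\Lambda_j\le\tau$. It exists because $\Lambda_1=d$. Put $k=\lfloor p^{-1/j}\rfloor$. Then

$$pk^j\le1,\qquad 2^{-a}m/k\le2\tau,\qquad \Psi_i\le\tau\quad(j<i\le r-1).\tag{7}$$

Set

$$t=2a+2^{r^2+3},\qquad Q=\lceil C(\tau^{1/r}+\log m)\rceil,$$

where $C$ is a large constant. Order the vertices by their degrees in $E$, and colour them at random with $Q$ colours, independently of $D$. The colouring is used only in the analysis.

*Defective edges with more than $j$ vertices outside $b$.* Call $D$ *typical* if

$$|D\cap E_i(b)|\le6r2^r\tau^{i/r}+2\log m\qquad\text{for all } b\in E \text{ and } j<i\le r-1.$$

For these $i$, (7) gives $pm^{i/(i+1)}=\Psi_i^{i/r}\le\tau^{i/r}$. By Lemma 3 and (2), $D$ is typical with probability at least $1-r/m$.

Call $b$ *spoiled* if it is blocked by a defective edge in $E_i(b)$ for some $i>j$. For a fixed typical $D$, the probability of this over the colouring is at most

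$$\sum_{i=j+1}^{r-1}\big(6r2^r\tau^{i/r}+2\log m\big)(r/Q)^i\le(6r2^r+2)\sum_{i\ge1}(r/C)^i\le\frac12.\tag{8}$$

*Defective edges with at most $j$ vertices outside $b$.* For each colouring, partition $E$ into *bins* of at most $2^ak$ edges with a common palette. Do this without reference to $D$, using as few bins as possible. By (7), there are at most $Q^r+2\tau$ bins.

Say that a family $Y$ *captures* an edge if that edge lies in the union of at most $j+1$ members of $Y$. Call a bin *bad* if some subfamily $Y$ of it, with $1\le|Y|\le k$, captures at least $t|Y|$ defective edges.

A fixed family of $y\le k$ edges captures at most $2^{r^2}y^{j+1}$ edges of $E$. By (7),

$$py^{j+1}\le y(y/k)^j\le y^2/k.$$

So by (1), the family captures at least $ty$ defective edges with probability at most $(y/(2k))^{ty}$. For a fixed colouring, a given bin is therefore bad with probability at most

$$\sum_{y=1}^k\Big(\frac{3\cdot2^ak}{y}\Big)^y\Big(\frac y{2k}\Big)^{ty}
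\le\sum_{y=1}^k\Big(\frac{2^{-a}y}{4k}\Big)^y
\le\frac{2^{-a}}k\sum_{y\ge1}y4^{-y}\le\frac{2^{-a}}k.$$

The first inequality uses $t\ge2a+4$.

For fixed $D$, let $\beta(D)$ be the expected number of edges in bad bins, over the colouring. Exchanging the two expectations gives

$$\mathbb E\,\beta(D)\le2^{-a}m/k\le2\tau.\tag{9}$$

*The progress made by Rule 1.* Fix a typical $D$, and a search of level $a$ that starts with $|R|\ge4\beta(D)$. The set $R$ does not depend on the colouring. By (8), the expected number of edges of $R$ that are neither spoiled nor in a bad bin is at least

$$|R|/2-\beta(D)\ge|R|/4.$$

Fix a colouring with at least this many such edges. Within each bin, divide them into as few groups of at most $k$ edges as possible. There are at most $Q^r+2\tau+|R|/k\le Q^r+4\tau$ groups. So some group $G$ satisfies

$$|G|\ge\frac{|R|}{4(Q^r+4\tau)}.$$

We show that the union $S$ of the edges of $G$ is $t$-sparse in $D$. Let $S'\subseteq S$ be nonempty. Choose $Y\subseteq G$ whose union contains $S'$, with $|Y|\le|S'|$. Let $f\subseteq S'$ be defective. Its last vertex lies in some $b\in Y$. All edges of $G$ have the same palette, so the palette of $f$ is contained in that of $b$. Since $b$ is not spoiled, $|f\setminus b|\le j$. Thus $b$ and at most $j$ other members of $Y$ cover $f$, so $Y$ captures $f$. As $|Y|\le k$ and the bin is not bad, there are fewer than $t|Y|\le t|S'|$ such edges $f$.

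Hence $S$ is also $t$-sparse in $I$. By Lemma 2(b), some $I$-free set contains at least $ct^{-r}|G|$ edges of $R$. A negative search under Rule 1 removes at least this many edges. At level $a$ this can happen only

$$O\big(t^r(Q^r+\tau)\big)=O\big((a+1)^r(\tau+\log^rm)\big)$$

times.

Finally, at most $4\beta(D)$ searches start with $|R|<4\beta(D)$, and by (9) they contribute at most $8\tau$ to the expectation. The sets $D$ that are not typical contribute at most $m\cdot r/m=r$. This proves (6). □

## 5. Lower bounds for rank $r$

The worst-case instance of Angluin and Chen [5] consists of $r$ disjoint cliques whose edges are all defective, together with one hidden edge meeting each clique. When the defective edges are random, pairs no longer obstruct the search enough. We use complete $(j+1)$-uniform hypergraphs in place of the cliques, and take a random selection of the edges that meet every part.

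**Theorem 4.** *Let $r\ge4$. There is a constant $c>0$ such that for all sufficiently large $m$ and all $1\le d\le m/2$, some hypergraph $E$ of rank $r$ with $m$ edges has the following property. Every algorithm that makes at most*

$$c\,\Phi(m,d)/\log^{r/2}m$$

*tests outputs $D$ with probability at most $\exp(-d/4)+6/m$. This holds even if the algorithm is randomized and is told $d$.*

**Proof.** Choose $2\le j\le r-2$ attaining $\Phi(m,d)$, and put

$$n=\big\lfloor(m/(2r))^{1/(j+1)}\big\rfloor,\qquad \alpha=\big\lceil r^2\big((\log m)/p\big)^{1/j}\big\rceil.$$

Take disjoint parts $V_1,\dots,V_r$ of size $n$. Let $A$ consist of all $(j+1)$-sets lying within one part, so that $|A|\le m/2$. A *transversal* is a set with exactly one vertex in each part. Since $j+1<r$, there are $n^r\ge m$ transversals for large $m$.

Let $E=A\cup B$, where $B$ is a family of $m-|A|$ transversals still to be chosen. No edge of $E$ contains another.

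Call a vertex set *narrow* if it has at most $\alpha$ vertices in each part. There are at most $(n+1)^{r\alpha}\le m^{r\alpha}$ narrow sets, and each contains at most $\alpha^r$ transversals. Choose $B$ uniformly at random and apply (2) to this random subset of the transversals. With probability at least $1/2$, every narrow set contains at most

$$\sigma=6m(\alpha/n)^r+r\alpha\log m+1$$

edges of $B$. Fix such a family $B$. Since $j\ge2$ and $r\ge4$,

$$\frac m\sigma=\Omega\Big(\min\Big\{\Big(\frac n\alpha\Big)^r,\ \frac m{\alpha\log m}\Big\}\Big)=\Omega\Big(\frac{\min\{\Psi_j,\Lambda_j\}}{\log^{r/2}m}\Big).\tag{10}$$

It therefore suffices to consider algorithms that make at most $m/(4\sigma)$ tests. By fixing their random choices, we may assume that they are deterministic.

We have

$$p\binom{\alpha}{j+1}\ge p(\alpha/r)^{j+1}\ge4\alpha\log m.$$

By (3), the probability that some $\alpha$-subset of a part is $D$-free is at most $rn^\alpha m^{-4\alpha}\le1/m$. So with probability at least $1-1/m$, every set that is not narrow is positive.

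Now simulate the algorithm as follows. Reveal $D\cap A$ at the start. Answer every test that is not narrow as positive. For a narrow test, reveal the status of all edges of $B$ inside it and answer correctly. With probability at least $1-1/m$, the simulation agrees with the real run.

The simulation reveals at most $m/4\le|B|/2$ edges of $B$. Reveal further edges until exactly $u=\lceil|B|/2\rceil\ge m/4$ remain, and call the remaining family $U$. Given everything revealed, $D\cap U$ is a uniformly random subset of $U$ of a known size $z$.

Given $D\cap A$, the statuses of the edges of $B$ are exchangeable. So $z$ has the same distribution as the number of defective edges in a fixed $u$-subset of $B$. Hence

$$\Pr(z=0)\le\exp(-d/4),\qquad \Pr(z=u)\le p^u\le2^{-m/4}\le1/m.$$

For every other $z$, the output is correct with conditional probability at most $1/\binom uz\le4/m$. Adding these three bounds and the probability $1/m$ of a wrong simulated answer proves the theorem. □

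If $d\ge4$ and $m$ is large, the probability in Theorem 4 is below $1/2$. An algorithm that is always correct then needs $\Omega(\Phi(m,d)/\log^{r/2}m)$ tests on average. For bounded $d$, we have $\Phi(m,d)=O(1)$ by (5). Together with Theorem 3, this gives the estimate for the hardest hypergraphs stated in the introduction.

**Corollary 1.** *Let $r\ge4$. For every sufficiently large $d$, there is a hypergraph of rank $r$ with $\log\binom md=O(d\log d)$ on which identifying $D$ takes $\Omega(d^{\gamma_r}/\log^{r/2}d)$ tests on average, even with $d$ known.*

**Proof.** The ratio $rj/(j^2+r-1)$ equals 1 at $j=1$ and at $j=r-1$, and exceeds 1 at $j=2$. So $\gamma_r$ is attained at some $2\le j\le r-2$. Take $m=\lceil d^\nu\rceil$, where

$$\nu=\frac{(r-1)(j+1)}{j^2+r-1}>1.$$

Both $\Lambda_j$ and $\Psi_j$ then have order $d^{\gamma_r}$, and Theorem 4 applies. □

**Corollary 2.** *Fix $0<\theta<1$, let $d=\lceil m^\theta\rceil$, and let $m\to\infty$. Constants here may depend on $\theta$.*

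*(a) If $\theta<\theta_r$, then $T(E,d)\le\log\binom md+O(d)$ for every $E$. Moreover, GS uses at most $(1+o(1))\log\binom md$ tests with probability $1-o(1)$.*

*(b) If $\theta>\theta_r$, there are $\varepsilon>0$ and hypergraphs of rank $r$ on which every algorithm with at most $d^{1+\varepsilon}$ tests succeeds with probability $o(1)$.*

**Proof.** Let $r\ge4$ and $2\le j\le r-2$. The ratio $\Lambda_j/d=p^{1/j-1}$ grows like a positive power of $m$. Also,

$$\Psi_j/d=\Theta\big(m^{(\theta(r-j)(j+1)-r)/(j(j+1))}\big).$$

The maximum of $(r-j)(j+1)$ is $\lfloor(r+1)^2/4\rfloor$, attained at $j=\lfloor r/2\rfloor$. So $\Phi(m,d)/d$ decays like a power of $m$ if $\theta<\theta_r$, and grows like a power of $m$ if $\theta>\theta_r$. Theorem 4 now gives (b).

Under the hypothesis of (a), Theorem 3 gives $\mathbb EN=O(d)$; this includes the case $r\le3$. Since $d=o\big(\log\binom md\big)$, part (a) follows from (4) and Markov's inequality. □

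A small change in the construction shows what happens when all tests are fixed in advance.

**Theorem 5.** *Let $r\ge3$, $m=d^{r-1}$ and $d\to\infty$. There are a constant $c>0$ and hypergraphs of rank $r$ with $m$ edges on which $T(E,d)=O(d\log d)$, but every nonadaptive algorithm with at most $c(d/\log d)^{r/2}$ tests succeeds with probability $o(1)$.*

**Proof.** Since $1/(r-1)<\theta_r$, the upper bound follows from Corollary 2(a).

For the lower bound, repeat the construction of Theorem 4 with $j=1$ and $\alpha=\lceil4\sqrt{(\log m)/p}\,\rceil$. The first estimate in (10) becomes

$$\frac m\sigma=\Omega\Big(\min\Big\{\Big(\frac d{\log m}\Big)^{r/2},\ \frac{\sqrt{md}}{\log^{3/2}m}\Big\}\Big)=\Omega\big((d/\log d)^{r/2}\big).$$

By (3), a fixed set that is not narrow is negative with probability at most $\exp\big(-p\binom\alpha2\big)\le m^{-4}$. For any fixed list of at most $m/(4\sigma)$ tests, the simulation therefore agrees with the real run with probability at least $1-1/m$. The rest of the proof of Theorem 4 is unchanged. □

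We have not determined the exact logarithmic factors in Theorems 2–4, nor whether the information-theoretic bound is attained at $\theta=\theta_r$ when $r\ge4$.
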